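# Exact Bayesian allocation attains the Graves–Lai bound in convex bandit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist regret of the policy that exactly minimizes the Bayes regret of a stochastic bandit over $T$ rounds. Rewards take values in a known finite set. The model may be any compact convex set of $K$-tuples of distributions that contains all tuples of identical arms. The prior must have a contraction property, which holds for every positive Lipschitz density. The arms may thus be dependent and linked by linear, Lipschitz or concavity constraints, so that no index theorem applies. At every instance with a unique optimal arm and fully supported rewards, we prove that the regret is $\Gamma\log T+O((\log T)^{1-\beta})$, where $\beta>0$ and $\Gamma$ is the constant in the lower bound of Graves and Lai. Without constraints, $\Gamma$ is the constant of Burnetas and Katehakis. With constraints, it can be smaller by an arbitrarily large factor. Some regularity of the prior is necessary: adding one atom to the uniform prior on two Bernoulli arms makes the regret polynomial at some of these instances.

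## 1. Introduction

A player facing a stochastic multi-armed bandit chooses one of $K$ arms at each round and receives a reward drawn from the unknown distribution $\nu_a$ of that arm. The regret $R_T$ is the expected shortfall, over $T$ rounds, with respect to an arm with the largest mean $\mu^\star$. In a clinical trial, it counts the successes lost while learning which treatment is best. Two notions of optimality have long been used for this problem, and we ask whether the first implies the second.

The first notion is Bayesian. Given a prior and a horizon, backward induction produces a policy with the smallest average regret [Bradt, Johnson and Karlin (1956)]. We call it the *Bayes policy*. For independent arms and geometrically discounted rewards, Gittins (1979) reduced the analogous problem to the computation of one index per arm. This reduction fails in general when the horizon is finite or the arms are dependent.

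The second notion concerns each instance separately. Call a policy uniformly good if its regret is $o(T^\alpha)$ for all $\alpha>0$ at every instance. When the model puts no constraint across arms, Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved that such a policy satisfies
$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge \sum_{a:\,\mu_a<\mu^\star}\frac{\mu^\star-\mu_a}{\mathcal K_{\inf}(\nu_a,\mu^\star)}. \tag{1}
$$
Here $\mathcal K_{\inf}(\nu_a,\mu^\star)$ is the infimum of $\mathrm{KL}(\nu_a,\nu')$ over the possible distributions $\nu'$ with mean above $\mu^\star$. Cappé, Garivier, Maillard, Munos and Stoltz (2013) matched (1) with the KL-UCB index policies, for one-parameter exponential families and for finitely supported rewards. Garivier et al. (2022) extended this analysis to all bounded rewards, and Ramdas (2026) characterized the product models with positive $\mathcal K_{\inf}$ in which (1) is attainable.

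Cappé et al. motivate their index as an approximation of the Gittins index, and the main published links between the two notions also go through index rules. Lai (1987) and Chang and Lai (1987) showed that confidence bounds are asymptotically Bayes. Lattimore (2016) bounded the regret of the finite-horizon Gittins index for Gaussian arms. Kaufmann (2018) proved that several Bayesian indices attain (1).

Indices are a poor guide when one arm carries information about another, as with several doses of one drug. The right-hand side of (1) is then replaced by the value $\Gamma$ of an optimization problem due to Graves and Lai (1997). Its solution may require pulling a clearly inferior arm in order to learn about the others. Optimistic policies and Thompson sampling can miss $\Gamma$ by an arbitrarily large factor [Lattimore and Szepesvári (2017)]. The policies known to attain it are built around the optimization problem; see Combes, Magureanu and Proutière (2017), Degenne, Shao and Koolen (2020), Van Parys and Golrezaei (2020) and Dong and Ma (2022).

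We show that the Bayes policy attains $\Gamma$ without any modification. Suppose that the rewards lie in a known finite set, that the model is compact, convex and contains all instances with identical arms, and that the prior has the contraction property (A2) below. Then, at every instance with a unique optimal arm and fully supported rewards,
$$
R_T=\Gamma\log T+O\bigl((\log T)^{1-\beta}\bigr)
$$
for an explicit $\beta>0$ (Theorem 1). We know of no published result that identifies this constant for the Bayes policy with dependent arms.

Optimality on average does not make this automatic. A single instance has prior probability zero. Moreover, the Bayes regret is typically of order $(\log T)^2$ and is dominated by nearly tied arms [Lai (1987)]. The implication is in fact false for some priors with full support (Proposition 1). Its analogue for fixed-budget best-arm identification fails for Gaussian arms [Komiyama (2022)].

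Our proof never identifies the action of the Bayes policy. It takes the difference of two Bayes values as a potential, and transfers Bellman's inequality for this potential from the predictive distribution to the true one. Several tools are borrowed. Assumption (A2) is the measure contraction property of Sturm (2006) and Ohta (2007), and we use it as Blum and Kalai (1999) use the shrinking of a simplex. Two bandit problems are compared by garbling, in the sense of Blackwell (1953). Bayes values are bounded from above by test-and-commit policies of the kind used by Dong and Ma (2022).

### Outline

Section 2 fixes the notation. Section 3 describes the Bayes policy and the general argument, which rests on two facts. Section 4 gives the assumptions under which they hold, with examples and the main theorem. Section 5 presents a prior for which the conclusion fails. The remaining proofs are in the Appendices.

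## 2. Setup and notation

Rewards belong to a known set $\mathcal S\subset[0,1]$ with $m\ge2$ elements, and $\mathfrak M$ is the set of distributions on $\mathcal S$. An *instance* is a tuple $\lambda=(\lambda_1,\dots,\lambda_K)\in\mathfrak M^K$, with $K\ge2$. The *model* is a known set $\mathcal D\subset\mathfrak M^K$. Inequalities between distributions or instances are coordinatewise, and $\|\cdot\|$ is the maximum norm.

### 2.1. The regret and its lower bound

Let $\mu_a(\lambda)$ be the mean of $\lambda_a$, and let $\Delta_a(\lambda)=\max_b\mu_b(\lambda)-\mu_a(\lambda)$. Write $A_t$ for the arm pulled at round $t$ and $N_a(T)$ for the number of pulls of $a$ up to round $T$. The regret is
$$
R_T(\lambda)=\sum_a\Delta_a(\lambda)\,\mathbb E_\lambda[N_a(T)].
$$

An instance $\nu$ is *regular* if it has a unique optimal arm and $\nu_a(y)>0$ for all $a$ and all $y\in\mathcal S$. We label its optimal arm $1$ and set $\delta_a=\Delta_a(\nu)$ and $\delta=\min_{a\ge2}\delta_a$. The instances that arm 1 alone cannot rule out form the set
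$$
\mathrm{Alt}(\nu)=\{\lambda\in\mathcal D:\ \lambda_1=\nu_1,\ \Delta_1(\lambda)>0,\ \lambda_a(y)>0\text{ for all }a,y\}.
$$
For $w=(w_2,\dots,w_K)\ge0$, define
$$
\mathrm{cost}(w)=\sum_{a\ge2}\delta_aw_a,\qquad J(w)=\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_{a\ge2}w_a\,\mathrm{KL}(\nu_a,\lambda_a),
$$
with $\inf\emptyset=\infty$. In a convex model, the positivity requirement in $\mathrm{Alt}(\nu)$ does not change $J$, since $\lambda$ can be moved slightly toward $\nu$. The function $J$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. Pinsker's inequality gives $J(1,\dots,1)\ge2\delta^2$. The Graves–Lai constant is
$$
\Gamma(\nu)=\min\{\mathrm{cost}(w):\ J(w)\ge1\}.
$$
Every policy that is uniformly good on $\mathcal D$ satisfies $\liminf R_T(\nu)/\log T\ge\Gamma(\nu)$.

Put $L=\log T$. When the suboptimal arms have been pulled $n=(n_2,\dots,n_K)$ times, the cost of the exploration still required is
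$$
F(n)=\min\{\mathrm{cost}(w):\ w\ge0,\ J(n+w)\ge L\}.
$$
The function $F$ is nonincreasing. The function
$$
D(n)=\mathrm{cost}(n)+F(n)=\min\{\mathrm{cost}(v):v\ge n,\ J(v)\ge L\}
$$
is nondecreasing, and its increments measure wasted exploration. We have
$$
D(0)=\Gamma(\nu)L,\qquad F(n)\le \frac{K}{2\delta^2}\,(L-J(n))_+. \tag{2}
$$

### 2.2. Empirical and posterior distributions

A *state* $x$ records how many times each arm has produced each reward. It determines the counts $n_a$ and the empirical distributions $\hat\nu_a$. We write $n=(n_2,\dots,n_K)$ and $N=\sum_{a\ge2}n_a$. The state $x+x'$ pools the data of $x$ and $x'$, and $x^{a,y}$ adds to $x$ one reward $y$ from arm $a$. The function
$$
I_x(\lambda)=\sum_{a:\,n_a>0}n_a\,\mathrm{KL}(\hat\nu_a,\lambda_a)
$$
is nonnegative and convex. By convexity of KL in its first argument,
$$
I_{x+x'}\le I_x+I_{x'},\qquad I_{x^{a,y}}(\lambda)\le I_x(\lambda)-\log\lambda_a(y). \tag{3}
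$$

Given a prior $\pi$ on $\mathcal D$, the posterior $\pi_x$ is proportional to $e^{-I_x}\pi$. We write $\pi_x(f)$ for the integral of $f$. The predictive distribution of arm $a$ is $p_{x,a}(y)=\pi_x(\lambda_a(y))$. All priors considered below give positive probability to every finite sequence of rewards.

## 3. The Bayes policy

For a finite measure $\xi$ on $\mathcal D$, let $V_k(\xi)$ be the minimum of $\int R_k\,d\xi$ over all policies. It is nondecreasing in $k$ and in $\xi$, and it is positively homogeneous and superadditive in $\xi$. It satisfies $V_0=0$ and Bellman's equation
$$
V_k(\xi)=\min_a\Bigl\{\xi(\Delta_a)+\sum_{y}V_{k-1}\bigl(\lambda_a(y)\,\xi\bigr)\Bigr\}. \tag{4}
$$
We abbreviate $V_k(\pi_x)$ to $V_k(x)$ and denote by $x_t$ the state after $t$ rounds.

> **Algorithm 1: The Bayes policy.**
> *Parameters:* a prior $\pi$ and a horizon $T$.
> For $t=0,\dots,T-1$, pull an arm $A_{t+1}$ that minimizes
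> $$\pi_{x_t}(\Delta_a)+\sum_y p_{x_t,a}(y)\,V_{T-t-1}(x_t^{a,y}).$$

Any policy attaining $V_T(\pi)$ is called a Bayes policy. A randomized one is a mixture of deterministic ones, so it suffices to prove bounds that are uniform over the latter. A deterministic Bayes policy remains optimal for the posterior after every history that it can produce. It is therefore Algorithm 1 with some rule for breaking ties.

### 3.1. General analysis

Equation (4) describes the drift of the value when rewards follow the predictive distribution. Our first lemma gives the price of replacing that distribution by the true one. Let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Lemma 1.** *Run a deterministic policy on $\nu$. Let $e_t$ be a real function of the first $t$ rounds, and write $e_{t+1}(y)$ for its next value when the next reward is $y$. Let $\alpha\le\alpha'\le T$ be stopping times and let $G>0$. Suppose that, whenever $\alpha\le t<\alpha'$, the numbers $e_t$ and $e_{t+1}(y)$, $y\in\mathcal S$, lie in $[-G,G]$, and that*
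$$
\sum_yQ_t(y)\,e_{t+1}(y)\le e_t-d_t+r_t,
$$
*where the distribution $Q_t$ and the numbers $d_t,r_t\ge0$ depend on the first $t$ rounds. Put $H_t=H(\nu_{A_{t+1}},Q_t)$ and $o_t=\max_ye_{t+1}(y)-\min_ye_{t+1}(y)$. Then*
$$
\mathbb E_\nu\sum_{\alpha\le t<\alpha'}d_t\ \le\ 4G\,\mathbb P_\nu(\alpha<\alpha')+3\,\mathbb E_\nu\sum_{\alpha\le t<\alpha'}\bigl(r_t+\min\{8GH_t^2,\ H_to_t\}\bigr).
$$

*Proof.* Let $P=\nu_{A_{t+1}}$, $u=e_{t+1}(\cdot)-e_t$ and $s^2=P(u^2)$. The identity
$$
P-Q_t=2\sqrt P(\sqrt P-\sqrt{Q_t})-(\sqrt P-\sqrt{Q_t})^2
$$
gives $P(u)-Q_t(u)\le2H_ts+2GH_t^2$. Since total variation is at most $H$, we also have $P(u)-Q_t(u)\le H_to_t$.

Let $f(e)=e-e^2/(4G)$, whose derivative lies in $[1/2,3/2]$ on $[-G,G]$. The conditional expectation of $f(e_{t+1})-f(e_t)$ equals $f'(e_t)P(u)-s^2/(4G)$. Since $3H_ts-s^2/(4G)\le9GH_t^2$, it is at most
$$
-\tfrac12d_t+\tfrac32r_t+\min\{12GH_t^2,\ \tfrac32H_to_t\}.
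$$
Sum over $t$ and use $f(G)-f(-G)=2G$. ∎

The value itself is a poor choice for $e_t$. The Bayes policy may neglect some arms, so the posterior need not concentrate, and the value then depends on instances far from $\nu$. We isolate the contribution of the instances near $\nu$ as follows.

Fix an integer $n_0$ and consider the experiment that pulls each arm $n_0$ times. Let $x^\circ$ be its most likely resulting state under $\nu$, and let $\varphi(\lambda)$ be the probability of obtaining $x^\circ$ under $\lambda$. Write $\tilde x=x+x^\circ$, so that $\pi_{\tilde x}=\varphi\,\pi_x/\pi_x(\varphi)$. Define the *potential*
$$
\Psi_k(x)=\frac{V_k(\pi_x)-V_k\bigl((1-\varphi)\pi_x\bigr)}{\pi_x(\varphi)}.
$$
The experiment is only a device of the analysis; the policy does not perform it.

**Lemma 2.** *For all $x$ and $k$,*
$$
V_k(\tilde x)\le\Psi_k(x)\le V_k(\tilde x)+Kn_0/\pi_x(\varphi). \tag{5}
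$$
*If arm $a$ attains the minimum in (4) for $\xi=\pi_x$, then*
$$
\Psi_k(x)\ge\pi_{\tilde x}(\Delta_a)+\sum_yp_{\tilde x,a}(y)\,\Psi_{k-1}(x^{a,y}). \tag{6}
$$

*Proof.* The first inequality in (5) is superadditivity. For the second, perform the experiment. If it yields $x^\circ$, run a policy optimal for $\varphi\pi_x$, and otherwise one optimal for $(1-\varphi)\pi_x$, stopping at the horizon. This gives
$$
V_k(\pi_x)\le Kn_0+V_k(\varphi\pi_x)+V_k((1-\varphi)\pi_x).
$$
For (6), arm $a$ gives an equality in (4) for $\pi_x$ and an upper bound for $(1-\varphi)\pi_x$. Subtract and divide by $\pi_x(\varphi)$. ∎

We shall apply Lemma 1 to $\Psi-F$, taking for $d_t$ the increment of $D$. Informally, $H_t^2$ is of order $1/n_a$, so each arm costs $G$ times the logarithm of its number of pulls. For the suboptimal arms, the following fact makes this cost negligible.

**Fact to be proven 1.** *At the states typically visited under $\nu$, $V_k(\tilde x)$ differs from $F(n)$ by at most a power of $\log T$ with exponent below one.*

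For the optimal arm, the same bound gives $G\log T$, which is too large. There we use the second term of the minimum in Lemma 1.

**Fact to be proven 2.** *Once $n_1$ is large, changing one reward of arm 1 changes $\Psi$ by at most $T^{o(1)}/n_1$.*

The precise statements are Lemmas 8 and 9.

## 4. Finitely supported rewards in a convex model

We make two assumptions.

**(A1)** The model $\mathcal D$ is compact and convex, and it contains $(q,\dots,q)$ for every $q\in\mathfrak M$.

**(A2)** There is $\kappa>0$ such that, for all $\zeta\in\mathcal D$, $c\in(0,1]$ and measurable $f\ge0$,
$$
\int f\,d\pi\ \ge\ c^\kappa\int f\bigl((1-c)\zeta+c\lambda\bigr)\,\pi(d\lambda).
$$

The last part of (A1) says that the model does not exclude the null hypothesis that all treatments are equivalent.

**Example 1 (Models).** Assumption (A1) holds for $\mathcal D=\mathfrak M^K$. It still holds after imposing any combination of the following constraints:

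- the vector of means lies in a given linear subspace containing the constants (a linear model with an intercept);
- $|\mu_a-\mu_b|\le d_{ab}$ for given numbers $d_{ab}\ge0$;
- the mean is a concave function of a dose attached to each arm;
- given pairs of arms are stochastically ordered.

**Example 2 (Priors).** Let $\mathcal D$ have dimension $d$, and let $\pi$ have a density $h$ with respect to Lebesgue measure on $\mathcal D$. By a change of variables, (A2) holds with $\kappa=d+\kappa'$ as soon as
$$
h((1-c)\zeta+c\lambda)\ge c^{\kappa'}h(\lambda)\quad\text{for all }\zeta,\lambda,c.
$$
This is true for some $\kappa'$ if $h$ is positive and Lipschitz, or nonnegative and concave, or a product of positive powers of such functions. Products of Dirichlet densities with parameters at least 1 are thus included. Mixtures of priors with a common $\kappa$ also satisfy (A2), which covers hierarchical priors with Dirichlet parameters in a bounded subset of $[1,\infty)$.

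### 4.1. Regret analysis

**Theorem 1.** *Assume (A1) and (A2), and let $\nu\in\mathcal D$ be regular. There are constants $C$ and $T_0$, depending only on $\mathcal S$, $\mathcal D$, $\kappa$ and $\nu$, such that for all $T\ge T_0$, every Bayes policy for the prior $\pi$ and the horizon $T$ satisfies*
$$
\bigl|R_T(\nu)-\Gamma(\nu)\log T\bigr|\le C(\log T)^{1-\beta},\qquad \beta=\frac1{25(\kappa+Km+2)}.
$$

The proof is in Appendix A. We have not optimized $\beta$.

When $\mathcal D=\mathfrak M^K$, the cheapest alternative changes a single arm, so that $J(w)=\min_{a\ge2}w_a\mathcal K_{\inf}(\nu_a,\mu^\star)$. This gives the following result.

**Corollary 1.** *Let $\mathcal D=\mathfrak M^K$, and let $\pi$ be any prior satisfying (A2), with dependent or independent arms. At every regular instance, the Bayes policies satisfy*
$$
\lim_{T\to\infty}\frac{R_T(\nu)}{\log T}=\sum_{a\ge2}\frac{\delta_a}{\mathcal K_{\inf}(\nu_a,\mu^\star)},
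$$
*where $\mathcal K_{\inf}$ is computed over $\mathfrak M$.*

If $1\in\mathcal S$, computing $\mathcal K_{\inf}$ over all distributions on $[0,1]$ gives the same value, since any mass outside $\mathcal S$ can be moved to 1. The Bayes policy then has the same leading term as the empirical KL-UCB algorithm of Cappé et al. (2013). Under constraints it can do much better.

**Example 3 (Informative inferior arms).** Take four Bernoulli arms constrained by $\mu_2-\mu_1=\gamma(\mu_3-\mu_4)$, with $\gamma\in(0,1)$ known. Let $\nu$ have means $(3/4,\ 3/4-\gamma/4,\ 1/4,\ 1/2)$. Every alternative moves the mean of arm 3 or arm 4 by at least $1/8$. By Pinsker's inequality $J(0,32,32)\ge1$, so $\Gamma(\nu)\le24$ for all $\gamma$. In contrast, the term of arm 2 alone in (1) is at least $3/(4\gamma)$.

## 5. A prior with an atom

Assumption (A2) cannot be replaced by full support, nor by the requirement that $\pi$ dominate a positive multiple of Lebesgue measure. We identify Bernoulli distributions with their means.

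**Proposition 1.** *Consider two Bernoulli arms with $\mathcal D=[0,1]^2$. Let $\pi$ be the equal mixture of the uniform distribution and the point mass at $(1/2,1/4)$. For every $\alpha<1/2$ there is $u\in(1/2,1)$ such that any sequence of Bayes policies has regret at least $T^\alpha$ at the instance $(1/2,u)$, for all large $T$.*

The mechanism is that of Lindley's (1957) paradox. If arm 1 has mean exactly $1/2$, its rewards produce a Bayes factor of order $\sqrt T$ in favor of the atom. This factor replaces half of the evidence that the policy would otherwise collect on arm 2. The proof is in Appendix B.

## 6. Conclusion

Under (A1) and (A2), minimizing the average regret yields the Graves–Lai constant at every regular instance. In unconstrained models this agrees with the view of KL-UCB as an approximation of Bayesian allocation. In constrained models, the Bayes policy also exploits the information shared between arms at the optimal rate.

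The theorem requires a known horizon and a finite reward set, and it does not make the dynamic program easier to solve. It does not cover tied optimal arms, rewards of probability zero, nonconvex models such as unimodal ones, or Dirichlet parameters below 1.

## Appendix A: Proof of Theorem 1

Fix a regular $\nu$ and a deterministic Bayes policy, and let $\rho=\min_{a,y}\nu_a(y)$. All statements are for $T$ large enough. The required threshold and the constants $C$, which may change from line to line, depend only on $\mathcal S,\mathcal D,\kappa,\nu$. The rewards of each arm are realized as the successive terms of an i.i.d. sequence. Auxiliary policies are stopped when the horizon is reached.

For $\eta\in(0,1)$ and $q\in\mathfrak M$, the *$\eta$-garbling* $\mathcal G\lambda=((1-\eta)\lambda_a+\eta q)_{a\le K}$ maps $\mathcal D$ into itself by (A1). It satisfies
$$
\Delta_a(\mathcal G\lambda)=(1-\eta)\Delta_a(\lambda),\qquad \mathrm{KL}(u,(\mathcal G\lambda)_a)\le\mathrm{KL}(u,\lambda_a)-\log(1-\eta). \tag{7}
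$$
If $u,v\in\mathfrak M$ and $v\ge(1-\eta)u$, the choice $q=(v-(1-\eta)u)/\eta$ gives an $\eta$-garbling that *sends $u$ to $v$*.

### A.1. Preliminary bounds

**Lemma 3.** *Let $x$ be a state, $\zeta\in\mathcal D$ and $c\in(0,1)$.*

*(a) For $f\ge0$, $\ \pi_x(f)\ge c^\kappa e^{-(1-c)I_x(\zeta)}\inf_{\lambda\in\mathcal D}f((1-c)\zeta+c\lambda)$.*

*(b) $\pi_x(e^{(1-c)I_x})\le c^{-\kappa}e^{(1-c)I_x(\zeta)}$.*

*(c) $H^2(\nu_a,p_{x,a})\le C(1+I_x(\nu))/(1+n_a)$. The same holds if the prior is conditioned on a closed convex set $U\ni\nu$ of positive posterior probability.*

*Proof.* By (A2) and the convexity of $I_x$,
$$
\int fe^{-I_x}d\pi\ge c^\kappa e^{-(1-c)I_x(\zeta)}\int f((1-c)\zeta+c\lambda)\,e^{-cI_x(\lambda)}\pi(d\lambda).
$$
Since $e^{-cI_x}\ge e^{-I_x}$, this gives (a). Taking $f=1$ gives (b). Taking $f=\mathbb 1_U$ gives (b) for the conditioned prior when $\zeta\in U$.

With $\zeta=\nu$ and $c=1/2$, Jensen's inequality then bounds the posterior mean of $I_x$ by $I_x(\nu)+2\kappa\log2$. Since $H^2\le\mathrm{KL}$, we have $n_aH^2(\nu_a,\lambda_a)\le2I_x(\nu)+2I_x(\lambda)$. Part (c) follows because $H^2$ is convex and at most 2. ∎

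**Lemma 4.** *Let $\hat\nu_{a,j}$ be the empirical distribution of the first $j$ rewards of arm $a$, and let $Y_{a,k}=\max_{j\le k}j\,\mathrm{KL}(\hat\nu_{a,j},\nu_a)$. For all $c\in(0,1)$ and $k\ge1$,*
$$
\mathbb E_\nu\, e^{(1-c)Y_{a,k}}\le Cc^{-m-1}\log(ek).
$$

*Proof.* Agrawal (2020) proved that $\mathbb E_\nu\exp(bj\,\mathrm{KL}(\hat\nu_{a,j},\nu_a))\le(1-b)^{-(m-1)}$ for all $j\ge1$ and $b\in[0,1)$. As in Manole and Ramdas (2023), we use that a convex function of $\hat\nu_{a,j}$ is a reverse submartingale in $j$.

Split $\{1,\dots,k\}$ into at most $C\log(ek)/c$ blocks, in each of which the ratio of the last to the first element is at most $1+c/4$. On a block starting at $j_0$, apply Doob's inequality to $\exp(bj_0\mathrm{KL}(\hat\nu_{a,j},\nu_a))$ with $b=1-c/4$. A union bound gives
$$
\mathbb P_\nu(Y_{a,k}\ge z)\le Cc^{-m}\log(ek)\,e^{-(1-c/2)z}.
$$
Integrating this tail proves the lemma. ∎

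**Lemma 5.** *For $k\le T$ and every state, $V_k(x)\le C(1+n_1+N)L^2$. If $\hat\nu_1\ge\rho/2$, then $V_k(x)\le C(1+N)L^2$.*

*Proof.* Put $\Lambda=\kappa+1+n_1+N$ in the first case and $\Lambda=\kappa+1+N$ in the second. Consider a function $h=\mu_a-\mu_b$ that is not identically zero on $\mathcal D$. After exchanging $a$ and $b$ if needed, fix $\lambda^\circ$ with $h(\lambda^\circ)>0$.

In the first case let $\zeta=\lambda^\circ$. In the second, let $\zeta$ be the image of $\lambda^\circ$ under the $(1-\rho/2)$-garbling that sends $\lambda_1^\circ$ to $\hat\nu_1$. In both cases $h(\zeta)\ge1/C$.

Replacing $\lambda$ by $(1-\eta)\lambda+\eta\zeta$ multiplies the likelihood of each observation by at least $1-\eta$. If $\zeta_1=\hat\nu_1$, it does not increase $\mathrm{KL}(\hat\nu_1,\lambda_1)$. Hence (A2) gives, for $f\ge0$,
$$
\pi_x(f)\ge(1-\eta)^{\Lambda-1}\int f((1-\eta)\lambda+\eta\zeta)\,\pi_x(d\lambda).
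$$
The factor in front is at least $1/e$ when $\eta\le1/\Lambda$.

Let $u>0$. For each integer $0\le j\le h(\zeta)/(3u\Lambda)$, the choice $\eta=3ju/h(\zeta)$ maps $\{|h|\le u\}$ into $\{|h-3ju|\le u\}$. These sets are disjoint, so $\pi_x(|h|\le u)\le C\Lambda u$.

The policy UCB1 has regret at most $\sum_{a:\Delta_a>0}\min\{T\Delta_a,\,8L/\Delta_a+5\}$ [Auer, Cesa-Bianchi and Fischer (2002)]. Each positive gap equals $|h|$ for one of the functions above. Integrating this bound against $\pi_x$ therefore gives at most $C\Lambda L^2$. ∎

### A.2. The contribution of rare events

Let $U=\{\lambda\in\mathcal D:\mu_1(\lambda)-\mu_a(\lambda)\ge\delta/2\text{ for all }a\ge2\}$. The *margin test* pulls each arm $\lceil32L/\delta^2\rceil$ times. It passes if the mean of the new rewards of arm 1 exceeds that of every other arm by at least $\delta/4$. By Hoeffding's inequality, it passes with probability at least $1-K/T^2$ if $\lambda\in U$, and with probability at most $1/T^2$ if $\Delta_1(\lambda)>0$.

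Write $n(t)$ and $N(t)$ for the values of $n$ and $N$ at $x_t$, and let $Z_t=\max_{s\le t}I_{x_s}(\nu)$. Then $Z_T\le\sum_aY_{a,T}$, and the terms of this sum are independent.

**Lemma 6.** *For every stopping time $\tau\le T$,*
$$
\mathbb E_\nu[N(T)-N(\tau)]\le CL^{K+2}\,\mathbb P_\nu(\tau<T)^{\delta/16}.
$$

*Proof.* After a history of length $t$, let $R'_t(\lambda)$ be the regret under $\lambda$ of the rest of the Bayes policy. Consider a competitor that first runs the margin test. If the test passes, it pulls arm 1 until the end. Otherwise it discards the test data and runs the rest of the Bayes policy. Its regret is at most $CL+\mathbb P_\lambda(\text{fail})R'_t(\lambda)$. Optimality for $\pi_{x_t}$ therefore gives $\int\mathbb P_\lambda(\text{pass})R'_t\,d\pi_{x_t}\le CL$.

Let $c=\delta/4$. Since $(1-c)\nu+c\mathcal D\subset U$, Lemma 3(a) yields
$$
e_t:=\pi_{x_t}(R'_t\mid U)\le CL\,e^{(1-c)I_{x_t}(\nu)}.
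$$
This process satisfies the drift condition of Lemma 1 with $r_t=0$ and $d_t=(\delta/2)\mathbb 1\{A_{t+1}\ne1\}$, where $Q_t$ is the predictive distribution given $U$.

For each integer $z\ge1$, apply Lemma 1 to the times $t\in[\tau,T)$ at which $z-1\le Z_t<z$. By (3) we may take $G=CLe^{(1-c)z}$, and Lemma 3(c) gives $\sum H_t^2\le CzL$. Summing over $z$,
$$
\begin{aligned}
\mathbb E_\nu[N(T)-N(\tau)]&\le CL^2\sum_{z\ge1}ze^{(1-c)z}\,\mathbb P_\nu(\tau<T,\ Z_T\ge z-1)\\
&\le CL^2\,\mathbb E_\nu\bigl[\mathbb 1\{\tau<T\}\,e^{(1-c/2)Z_T}\bigr].
\end{aligned}
$$
Lemma 4 gives $\mathbb E_\nu e^{(1-c/4)Z_T}\le CL^K$, and Hölder's inequality concludes. ∎

### A.3. Proof of Fact 1

From now on, set
$$
L_2=\log L,\qquad M=\lceil e^{L_2^3}\rceil,\qquad A=\kappa+Km+2,\qquad B=(\Gamma(\nu)+1)/\delta,
$$
$$
n_0=\lceil L^{1/(2A)}\rceil,\qquad\varepsilon=n_0^{-1/4},\qquad g=\varepsilon^{1/3}L.
$$
Thus $M$ eventually exceeds every fixed power of $L$ and of $e^{L_2^2}$, while $\log M$ is smaller than every fixed positive power of $L$. A state is *close* if all its counts are positive and $\|\hat\nu_a-\nu_a\|\le\varepsilon$ for all $a$.

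**Lemma 7.** *Let $x$ be close, with $N\le4BL$.*

*(a) $\pi_x(\Delta_1)\ge\exp(-J(n)-\sqrt\varepsilon L)$.*

*(b) If $n_1\ge L^2$, then $\pi_x(\Delta_1>0)\le\exp(-\min\{J(n),2L\}+\sqrt\varepsilon L)$.*

*Proof.* Write $E=L\varepsilon\log(1/\varepsilon)$, so that $E=o(\sqrt\varepsilon L)$. If all coordinates of $\zeta$ are at least $\varepsilon/C$, then
$$
\sum_{a\ge2}n_a\bigl|\mathrm{KL}(\hat\nu_a,\zeta_a)-\mathrm{KL}(\nu_a,\zeta_a)\bigr|\le CE. \tag{8}
$$
Let $\mathcal G$ be the $(\varepsilon/\rho)$-garbling that sends $\nu_1$ to $\hat\nu_1$.

(a) We may assume $\mathrm{Alt}(\nu)\neq\emptyset$. For each arm $b$ that beats arm 1 somewhere in $\mathrm{Alt}(\nu)$, fix once and for all an alternative $\lambda^b$ at which it does. Choose $\lambda\in\mathrm{Alt}(\nu)$ with $\sum_{a\ge2}n_a\mathrm{KL}(\nu_a,\lambda_a)\le J(n)+1$, and an arm $b$ that beats arm 1 at $\lambda$. Put
$$
\zeta=\mathcal G\bigl((1-\varepsilon)\lambda+\varepsilon\lambda^b\bigr).
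$$
Then $\zeta_1=\hat\nu_1$ and $\zeta\ge(1-C\varepsilon)\lambda$. Moreover, for some $c=\varepsilon/C$, all coordinates of $\zeta$ and the difference $\mu_b(\zeta)-\mu_1(\zeta)$ are at least $4c$. By (8), $I_x(\zeta)\le J(n)+CE$. On $(1-c)\zeta+c\mathcal D$ we have $\Delta_1\ge c$. Lemma 3(a) gives $\pi_x(\Delta_1)\ge c^{\kappa+1}e^{-J(n)-CE}$, which proves (a).

(b) Let $\lambda\in\mathcal D$ satisfy $\Delta_1(\lambda)>0$ and $I_x(\lambda)\le2L$. Pinsker's inequality gives $\|\lambda_1-\hat\nu_1\|\le L^{-1/2}$, so $\|\lambda_1-\nu_1\|\le2\varepsilon$.

Take $\eta=4\varepsilon/\rho$ and $q=\nu_1+(1-\eta)(\nu_1-\lambda_1)/\eta$, so that $q\ge\rho/2$. The corresponding garbling maps $\lambda$ to an element of $\mathrm{Alt}(\nu)$ whose coordinates are at least $2\varepsilon$. By (7) and (8), $J(n)\le I_x(\lambda)+CE$. Therefore
$$
I_x\ge\min\{J(n),2L\}-CE\quad\text{on }\{\Delta_1>0\}.
$$
Also $I_x(\mathcal G\nu)\le CE$. Lemma 3(b) with $\zeta=\mathcal G\nu$ and $c=\varepsilon$, followed by Markov's inequality, proves (b). ∎

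A state is *admissible* if $I_x(\nu)\le2L_2^2$ and $N\le M$. If such a state has $n_1\ge M^8$, then $\|\hat\nu_1-\nu_1\|\le L_2/M^4$. Let $x'$ be obtained from an admissible $x$ by adding at most $3L^2$ observations. Lemma 5 gives, for $k\le T$,
$$
V_k(x')\le M^9,\qquad\text{and}\qquad V_k(x')\le CML^2\ \text{ if }x\text{ has }n_1\ge M^8. \tag{9}
$$

The auxiliary experiment has at most $(n_0+1)^{Km}$ possible resulting states, and the probability of $x^\circ$ is at most $e^{-I_{x^\circ}(\nu)}$. Hence
$$
(n_0+1)^{-Km}\le\varphi(\nu)\le e^{-I_{x^\circ}(\nu)}. \tag{10}
$$
By (3), an admissible $x$ therefore satisfies $I_{\tilde x}(\nu)\le3L_2^2$. By Pinsker's inequality, all empirical distributions of $\tilde x$ are then within $\varepsilon/4$ of those of $\nu$.

**Lemma 8.** *Let $x$ be admissible, with counts $n$ and $N$, and let $k\le T$.*

*(a) $\pi_{\tilde x}(\Delta_a)\ge\delta_a-2m\varepsilon$ for $a\ge2$, and $V_k(\tilde x)\le CL$.*

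*(b) If $N\le BL+1$, then $V_k(\tilde x)\le F(n)+g$.*

*(c) If $N\le BL+1$ and $k\ge T/4$, then $V_k(\tilde x)\ge F(n)-g$.*

*Proof.* Draw $\lambda$ from $\pi_{\tilde x}$ and future rewards from $\lambda$. If $\|\lambda-\nu\|>\varepsilon/2$, then $I_{\tilde x}(\lambda)\ge\sqrt{n_0}/8$. By Lemma 3(b), this has probability at most $2^\kappa\exp(3L_2^2/2-\sqrt{n_0}/16)$.

Given $\lambda$, let $S_j$ be the centered number of occurrences of $y$ among the next $j$ rewards of arm $a$. The maximal inequality for the supermartingales $\exp(\pm4\varepsilon S_j-2\varepsilon^2j)$ gives
$$
\mathbb P\bigl(|S_j|>(n_0+j)\varepsilon/2\text{ for some }j\bigr)\le2e^{-2\sqrt{n_0}}.
$$
So there is an event $\mathcal E$ of probability at least $1-M^{-10}$ on which $\|\lambda-\nu\|\le\varepsilon/2$ and all future states are close, whichever arms are pulled. On $\mathcal E$, we have $\Delta_1(\lambda)=0$ and $|\Delta_a(\lambda)-\delta_a|\le m\varepsilon$.

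(a) The first claim follows at once. For the second, run the margin test, commit to arm 1 if it passes, and continue optimally otherwise. By (9), the Bayes regret is at most $CL+(M^{-10}+K/T^2)M^9$.

(b) Let $w$ attain $F(n)$. Pull arm 1 $\lceil L^2\rceil$ times and each arm $a\ge2$ $\lceil w_a+g/(2K)\rceil$ times, then continue optimally.

On $\mathcal E$, these pulls cost at most $F(n)+g/2+C\varepsilon L$. The resulting state $x'$ is close and has at most $4BL$ pulls of suboptimal arms. Its counts satisfy $J(n')\ge L+\delta^2g/K$. Lemma 7(b) gives $\pi_{x'}(\Delta_1>0)\le1/T$, so the remaining value is at most 1. By (9), the complement of $\mathcal E$ contributes at most 1.

(c) Run an optimal policy from $\tilde x$. Let $x'$ be the final state, with counts $n'$. Let $N_1'$ and $N'$ be the numbers of new pulls of arm 1 and of the other arms. By (a),
$$
\mathbb E\bigl[N_1'\,\pi_{x'}(\Delta_1)\bigr]=\mathbb E\bigl[N'_1\Delta_1(\lambda)\bigr]\le CL.
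$$
Consider the event $\mathcal B=\mathcal E\cap\{N'<BL\}\cap\{J(n')\le L-2\sqrt\varepsilon L\}$. On it, $N_1'\ge T/8$, and Lemma 7(a) gives $\pi_{x'}(\Delta_1)\ge e^{\sqrt\varepsilon L}/T$. Hence $\mathbb P(\mathcal B)\le1/L$.

On $\mathcal E\setminus\mathcal B$, the new pulls have cost at least $F(n)-g/2$. Indeed, if $N'\ge BL$, their cost is at least $\delta BL\ge F(0)$. Otherwise (2) gives $F(n')\le C\sqrt\varepsilon L$, and the monotonicity of $D$ bounds their cost below by $F(n)-F(n')-Kn_0$.

Finally, on $\mathcal E$ the regret of the new pulls under $\lambda$ is at least $1-m\varepsilon/\delta$ times their cost. Since $F(n)\le CL$, part (c) follows. ∎

### A.4. Proof of Fact 2

Let $I_x^\circ$ be the sum defining $I_x(\nu)$, restricted to the arms with $n_a<M^8$. At an admissible state, only arm 1 can be omitted. One more observation increases $I^\circ_x$ by at most $\log(1/\rho)$.

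**Lemma 9.** *Let $x$ be admissible.*

*(a) $Kn_0/\pi_x(\varphi)\le n_0^Ae^{I_x^\circ}$.*

*(b) If $n_1\ge M^8$ and all the states $x^{1,y}$ are admissible, then for $k\le T$ and $y,y'\in\mathcal S$,*
$$
|\Psi_k(x^{1,y})-\Psi_k(x^{1,y'})|\le M^3/n_1.
$$

*Proof.* Each $\psi\in\{1,\varphi,1-\varphi\}$ is the probability of an event involving $Kn_0$ observations. Therefore
$$
\lambda'\ge(1-\eta)\lambda\quad\Longrightarrow\quad\psi(\lambda')\ge(1-\eta)^{Kn_0}\psi(\lambda). \tag{11}
$$

(a) If $n_1<M^8$, let $\zeta=\nu$. Otherwise let $\zeta$ be the image of $\nu$ under the $(1/M)$-garbling that sends $\nu_1$ to $\hat\nu_1$. In both cases, (7) and (11) give $I_x(\zeta)\le I^\circ_x+2$ and $\varphi(\zeta)\ge\varphi(\nu)/2$.

Apply Lemma 3(a) with $f=\varphi$ and $c=1/n_0$. With (10) and (11), it gives $\pi_x(\varphi)\ge n_0^{-\kappa-Km}e^{-I_x^\circ}/C$, which proves (a).

(b) Write $x'=x^{1,y}$ and $x''=x^{1,y'}$, and let $u',u''$ be their empirical distributions for arm 1. Every reward has been observed at least $\rho n_1/2$ times on that arm. Hence $u''\ge(1-\eta)u'$ with $\eta=2/(\rho n_1)$. Let $\mathcal G$ be the $\eta$-garbling that sends $u'$ to $u''$, and let $q$ be the associated distribution.

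By joint convexity of KL,
$$
\mathrm{KL}(u'',(\mathcal G\lambda)_1)\le\mathrm{KL}(u',\lambda_1).
$$
So the many observations of arm 1 cause no loss, and (7) gives $I_{x''}(\mathcal G\lambda)\le I_{x'}(\lambda)-N\log(1-\eta)$.

Put $\xi'=e^{-I_{x'}}\pi$ and $\xi''=e^{-I_{x''}}\pi$. By (A2) and (11), for all $f\ge0$,
$$
\int f\psi\,d\xi''\ge(1-\eta)^{\kappa+N+Kn_0}\int(f\circ\mathcal G)\,\psi\,d\xi'. \tag{12}
$$

Given a policy $\sigma$, let $\sigma'$ replace each reward, with probability $\eta$, by a draw from $q$ before passing it to $\sigma$. By (7), their regrets satisfy $R^\sigma_k(\mathcal G\lambda)=(1-\eta)R_k^{\sigma'}(\lambda)$. Take $f=R_k^\sigma$ in (12) and minimize over $\sigma$; then take $f=1$. This gives
$$
V_k(\psi\xi'')\ge(1-\eta)^{2M}V_k(\psi\xi'),\qquad\xi''(\varphi)\ge(1-\eta)^{2M}\xi'(\varphi).
$$
The same inequalities hold with $x'$ and $x''$ exchanged.

Now $\Psi_k(x')$ is the difference of $V_k(\xi')/\xi'(\varphi)$ and $V_k((1-\varphi)\xi')/\xi'(\varphi)$. Each term is at most $V_k(x')/\pi_{x'}(\varphi)$. Each changes by a relative amount at most $CM/n_1$ when $x'$ is replaced by $x''$. By (9) and part (a), the total change is at most
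$$
\frac{CM}{n_1}\cdot ML^2\cdot n_0^Ae^{2L_2^2}\le\frac{M^3}{n_1}.\qquad∎
$$

### A.5. Assembling the bounds

Probabilities and expectations are now taken under $\nu$.

**Step 1: leaving the admissible states.** Let $\tau_0$ be the first $t$ with $I_{x_t}(\nu)>L_2^2$ or $N(t)\ge M$, capped at $T$. For $t<\tau_0$, the state $x_t$ and all its possible successors are admissible. Lemma 4, and Lemma 6 with $\tau=0$, give
$$
\mathbb P(\tau_0<T)\le CL^Ke^{-L_2^2/2}+CL^{K+2}/M\le e^{-L_2^2/3}.
$$
A second use of Lemma 6 gives
$$
\mathbb E[N(T)-N(\tau_0)]\le1. \tag{13}
$$

**Step 2: a summation rule.** Let $\alpha\le\alpha'\le\tau_0$ be stopping times. Let $e_t$ be either $\Psi_{T-t}(x_t)$ or $\Psi_{T-t}(x_t)-F(n(t))$. Suppose that on $[\alpha,\alpha')$ it satisfies the drift condition of Lemma 1 with $Q_t=p_{\tilde x_t,A_{t+1}}$. Suppose also that its absolute value is at most $G_0+n_0^Ae^{I_x^\circ}$ at each current state $x$ and at each possible successor $x$. We claim that
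$$
\mathbb E\sum_{\alpha\le t<\alpha'}d_t\le3\,\mathbb E\sum_{\alpha\le t<\alpha'}r_t+L_2^C\bigl(G_0\,\mathbb P(\alpha<\alpha')+\sqrt L\bigr). \tag{14}
$$

Let $Z_t^\circ=\max_{s\le t}I^\circ_{x_s}$. Split $[\alpha,\alpha')$ into the intervals on which $z-1\le Z^\circ_t<z$, for integers $1\le z\le L_2^2+1$. On interval $z$, Lemma 1 applies with $G=G_0+C\sqrt L\,e^z$.

Lemma 3(c) gives $H_t^2\le CL_2^2/(1+n_a)$, where $a$ is the arm pulled. The steps with $n_a<M^8$ therefore have $\sum H_t^2\le CL_2^5$. All other steps pull arm 1, and for them Lemma 9(b) gives
$$
\sum H_to_t\le CL_2M^3\sum_{j\ge M^8}j^{-3/2}\le1.
$$
Apart from the terms $r_t$, interval $z$ thus contributes at most $CL_2^5(G_0+\sqrt Le^z)$ times the probability that it is nonempty.

That probability is at most $\mathbb P(\alpha<\alpha')$. It is also at most $L_2^Ce^{-z}$, by Lemma 4 with $c=L_2^{-2}$, because $Z_T^\circ\le\sum_aY_{a,M^8}$. Summing over $z$ proves (14).

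**Step 3: wasted exploration.** Let $\tau_1$ be the first time, capped at $\tau_0$, at which either $N(t)\ge BL$, or $t\ge T/2$ and $F(n(t))>g$.

For $t<\tau_1$, we have $|V_k(\tilde x)-F(n)|\le g$ at $x_t$ and at its successors, with $k$ the corresponding remaining horizon. The upper bound is Lemma 8(b). The lower bound is Lemma 8(c) if $t<T/2$, and follows from $F\le g$ otherwise.

Take $e_t=\Psi_{T-t}(x_t)-F(n(t))$. By (5) and Lemma 9(a), the size condition of Step 2 holds with $G_0=g$. By (6) and Lemma 8(a), the drift condition holds with
$$
d_t=D(n(t+1))-D(n(t)),\qquad r_t=2m\varepsilon\,\mathbb 1\{A_{t+1}\ne1\}.
$$
Since $\sum_{t<\tau_1}r_t\le C\varepsilon L$, inequality (14) gives
$$
\mathbb E\bigl[D(n(\tau_1))\bigr]-\Gamma(\nu)L\le L_2^Cg. \tag{15}
$$

**Step 4: the probability that $\tau_1<\tau_0$.** If $N(\tau_1)\ge BL$, then $D(n(\tau_1))-D(0)\ge L$. This difference is always nonnegative, so (15) bounds the probability of this case by $L_2^Cg/L$.

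In the remaining case, $N(\tau_1)<BL$, $\tau_1\ge T/2$, and $F(n(t))>g$ for all $t\le\tau_1$. The counts $\tilde n$ of $\tilde x_t$ then satisfy $F(\tilde n)\ge g-Kn_0\ge g/2$, so $J(\tilde n)\le L-\delta^2g/K$ by (2). Lemmas 7(a) and 9(a) give
$$
\pi_{x_t}(\Delta_1)\ge\pi_{x_t}(\varphi)\,\pi_{\tilde x_t}(\Delta_1)\ge e^{\sqrt L}/T\qquad(t\le\tau_1).
$$
Arm 1 is pulled at least $T/4$ times before $\tau_1$, so in this case
$$
W:=\sum_{t<\tau_0}\pi_{x_t}(\Delta_{A_{t+1}})\ge e^{\sqrt L}/4.
$$

To bound $\mathbb EW$, apply Lemma 1 on $[0,\tau_0)$ to $e_t=V_{T-t}(x_t)$, with $Q_t=p_{x_t,A_{t+1}}$. Equations (4) and (9), with Lemma 3(c), give $\mathbb EW\le CM^9L_2^2L$. By Markov's inequality, the remaining case has probability at most $1/L$. Together with Step 1,
$$
\mathbb P(\tau_1<T)\le L_2^Cg/L. \tag{16}
$$

**Step 5: conclusion.** On $[\tau_1,\tau_0)$, take $e_t=\Psi_{T-t}(x_t)$. By Lemmas 2, 8(a) and 9(a), Step 2 applies with $G_0=CL$, $r_t=0$ and $d_t=(\delta/2)\mathbb 1\{A_{t+1}\ne1\}$. With (16), it gives $\mathbb E[N(\tau_0)-N(\tau_1)]\le L_2^Cg$. Combining this with (13) and (15),
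$$
R_T(\nu)\le\mathbb E\bigl[D(n(\tau_1))\bigr]+\mathbb E[N(T)-N(\tau_1)]\le\Gamma(\nu)L+L_2^Cg.
$$

Conversely, if $\tau_1=T$, then $F(n(T))\le F(n(T-1))\le g$, and so $\mathrm{cost}(n(T))\ge D(0)-g$. By (16),
$$
R_T(\nu)\ge\Gamma(\nu)L-L_2^Cg.
$$
Since $g\le L^{1-1/(24A)}$, Theorem 1 follows. ∎

## Appendix B: Proof of Proposition 1

Let $d$ be the Bernoulli divergence, $\nu^\circ=(1/2,1/4)$, and $\gamma\in(0,1/8)$. We compare a Bayes policy with the following competitor, which uses fresh rewards in each phase. To *restart* means to discard all data and run the Bayes policy from its beginning.

1. Pull each arm $j=\lceil\sqrt L\rceil$ times. Restart unless both empirical means are within $j^{-1/3}$ of those of $\nu^\circ$.
2. Pull arm 2 another $k=\lceil(1/2+\gamma)L/d(1/4+\gamma,1/2-\gamma)\rceil$ times. Restart if the mean of these rewards exceeds $1/4+\gamma$.
3. Pull arm 1. Restart as soon as the mean of the $t$ rewards of this phase is farther than $\sqrt{L/t}$ from $1/2$.

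Let $s(\lambda)$ be the regret incurred in the three phases. The competitor has regret at most $s(\lambda)+\mathbb P_\lambda(\text{restart})R_T(\lambda)$. Bayes optimality therefore implies
$$
\mathbb P_{\nu^\circ}(\text{no restart})\,R_T(\nu^\circ)\le s(\nu^\circ)+\int_{[0,1]^2}s(\lambda)\,d\lambda.
$$
By Hoeffding's inequality, the probability on the left tends to 1. Also $s(\nu^\circ)\le(j+k)/4$.

We show that the integral is $o(L)$. By dominated convergence, the integrated probability of passing phase 1 tends to zero, so phases 1 and 2 contribute $o(L)$. With $v=|\lambda_1-1/2|$, Hoeffding's inequality at $t=\lceil4L/v^2\rceil$ bounds the expected length of phase 3, once entered, by $\min\{T,4L/v^2+2\}$. The region $v>\gamma$ thus also contributes $o(L)$.

If $v\le\gamma$, phase 3 incurs regret only when $\lambda_2>1/2-\gamma$. By Chernoff's bound, phase 2 is then passed with probability at most $T^{-1/2-\gamma}$. This region contributes at most $T^{-1/2-\gamma}\,O(\sqrt{TL})=o(1)$.

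Letting $\gamma\to0$, we obtain
$$
\limsup_{T\to\infty}\frac{\mathbb E_{\nu^\circ}[N_2(T)]}{L}\le\frac1{2\,d(1/4,1/2)}.
$$

Now let $\lambda=(1/2,u)$ with $u\in(1/2,1)$. The chain rule and data processing, used as in Garivier, Ménard and Stoltz (2019), give
$$
\begin{aligned}
\mathbb E_{\nu^\circ}[N_2(T)]\,d(1/4,u)&\ge d\Bigl(\frac{\mathbb E_{\nu^\circ}[N_1(T)]}T,\frac{\mathbb E_\lambda[N_1(T)]}T\Bigr)\\
&\ge(1-o(1))\log\frac T{\mathbb E_\lambda[N_1(T)]}-\log2.
\end{aligned}
$$
Hence $R_T(\lambda)\ge T^{b(u)-o(1)}$, where $b(u)=1-d(1/4,u)/(2d(1/4,1/2))$. Since $b(u)\to1/2$ as $u\downarrow1/2$, the proposition follows. ∎
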